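# A Smoothness Characterization of Tree and Adaptive Finite Element Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The approximation classes of adaptive methods lie between Besov spaces, but the known direct and inverse theorems do not match. We give an explicit smoothness condition, formed from polynomial oscillations on balls, which involves no mesh and no basis. On a Lipschitz polyhedron in $\mathbb R^d$, $d\ge2$, it characterizes the rate $n^{-\alpha}$ for piecewise polynomials in $L_p$, $0<p<\infty$, and for continuous finite elements in $W^1_p$, $1\le p<\infty$, whenever $\alpha<1/(p(d-1))$. This range is sharp. Within it, newest vertex bisection attains every rate that shape regular conforming meshes can attain. For solutions of elliptic equations with smooth coefficients, the range is limited only by the smoothness of the right-hand side. For compactly supported functions and $1<p<\infty$, the same condition characterizes tree approximation by smooth orthonormal wavelets, at rates below the limit set by the polynomial order.

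**AMS subject classification:** 41A25, 41A27, 41A46, 42C40, 65N30, 65N50.

**Key Words:** tree approximation, adaptive finite elements, approximation classes, modulus of smoothness, inverse theorems.

## 1 Introduction

An adaptive method reaches a fine scale only by passing through the coarser ones. This is true of wavelet trees, dyadic subdivision and shape regular mesh refinement. It distinguishes them from $n$-term approximation, where a single term can be placed at any scale. Besov spaces characterize $n$-term wavelet approximation, but they do not record the cost of reaching a scale. The question is which notion of smoothness does.

Sufficient conditions for a given rate go back to Birman and Solomyak [BS]; see also [DY], [CDDD]. For finite elements, direct and inverse theorems were proved by Binev, Dahmen, DeVore and Petrushev [BDDP] and extended in [GM], [Ga], [MSS]. Different Besov spaces appear on the two sides of these theorems.

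Exact information has been available in terms of a fixed hierarchy. Baraniuk, DeVore, Kyriazis and Yu [BDKY] characterized wavelet tree approximation in $L_2$ and $B^0_p(L_p)$ through a maximal function of the coefficients, and asked for a characterization in $L_p$. Near best partitions within a given refinement hierarchy can be computed from local errors [BD], [Bi], [Ve], [BFV]. These results do not say whether the rate is a property of the function alone, or whether it changes with the basis, the initial mesh or the refinement rule.

We answer this question by means of a new smoothness space. Let $E(f,B)$ be the $p$-th power of the error of best polynomial approximation of $f$ on the ball $B$. In its simplest form, the condition for the rate $\alpha$ is
$$
\int_0^1\!\int_\Omega\left(\int_t^2\frac{1}{E(f,B(x,s))}\,\frac{ds}{s}\right)^{-\tau/p}\frac{dx\,dt}{t^{d+1}}<\infty,\qquad \frac1\tau=\alpha+\frac1p. \tag{1.1}
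$$
For every $\alpha$, it describes adaptive approximation on all translates of the dyadic grid at once. For $\alpha<1/(p(d-1))$, it describes finite element approximation, with nested or nonnested meshes. This bound is optimal for general functions, but it does not apply to solutions of elliptic equations with smooth coefficients and data. The condition also describes wavelet trees. It therefore allows the two approaches discussed in [Co] to be compared on individual functions.

The inner integral in (1.1) is a continuous form of the modified error in Binev's version [Bi] of the Binev–DeVore algorithm. Other borrowed ideas are credited where they occur.

Section 2 contains the definitions and the theorems. Sections 3 and 4 develop the tools and prove the first theorem. The other four are proved in §§5–8.

## 2 Main results

Let $\Omega\subset(0,1)^d$ be a Lipschitz domain. Fix $k\in\{0,1\}$, an integer $r>k$, and $0<p<\infty$, with $p\ge1$ if $k=1$. We write $D^0f=f$, $D^1f=\nabla f$ and $W^0_p=L_p$. Let $\Pi_r$ denote the polynomials of total degree less than $r$. For $f\in W^k_p(\Omega)$, put
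$$
E(A):=E(f,A):=\inf_{P\in\Pi_r}\int_{A\cap\Omega}|D^k(f-P)|^p .
$$
This set function is superadditive: $\sum_jE(A_j)\le E(A)$ for disjoint subsets $A_j$ of $A$.

With $B(x,s)$ the open ball, define
$$
Hf(x,t):=\left(\int_t^2\frac1{E(B(x,s))}\,\frac{ds}s\right)^{-1/p},\qquad x\in\Omega,\quad 0<t\le1, \tag{2.1}
$$
where $1/0=\infty$ and $1/\infty=0$. We equip $\Omega\times(0,1]$ with the measure $d\mu:=t^{-d-1}dx\,dt$. For $\alpha>0$ and $0<q\le\infty$, the space $Y^\alpha_q$ consists of all $f$ for which
$$
\|f\|_{Y^\alpha_q}:=\|f\|_{W^k_p(\Omega)}+\|Hf\|_{L_{\tau,q}(\mu)},\qquad \frac1\tau:=\alpha+\frac1p,
$$
is finite. Here $L_{\tau,q}$ is the Lorentz space, and the case $q=\tau$ is (1.1).

Let $(Hf)^*$ be the decreasing rearrangement with respect to $\mu$, and set
$$
\rho_n(f):=n^{1/p}(Hf)^*(n),\qquad n\ge1.
$$
For a sequence $a=(a_n)_{n\ge1}$, let $\|a\|_{\alpha,q}:=\|(n^{\alpha-1/q}a_n)\|_{\ell_q}$. Since $Hf\le C\|D^kf\|_{L_p}$,
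$$
\|f\|_{Y^\alpha_q}\asymp\|f\|_{W^k_p}+\|\rho(f)\|_{\alpha,q}.
$$

We write $a\preceq b$ if $a_{Cn}\le Cb_n$ for all $n$, with an integer $C$ independent of $f$. We write $a\sim b$ if also $b\preceq a$. Each of our sequences is nonincreasing, possibly after division by $n^{1/p}$, and has first term at most $C\|f\|_{W^k_p}$. Hence $a\preceq b$ implies $\|a\|_{\alpha,q}\le C(\|f\|_{W^k_p}+\|b\|_{\alpha,q})$.

We shall compare $\rho_n$ with a modulus of smoothness whose step varies with position. A *size function* is a function $h:\overline\Omega\to(0,1]$ with Lipschitz constant at most $1/2$. Define
$$
N(h):=\frac1{|\Omega|}\int_\Omega h^{-d},\qquad \omega(f,h)^p:=\sup\sum_lE(B(y_l,t_l)).
$$
The supremum is over finite families of disjoint balls with $y_l\in\overline\Omega$ and $t_l\le h(y_l)$. Let
$$
\omega_n(f):=\inf\{\omega(f,h):\ N(h)\le n\}.
$$
For constant $h$, this is Brudnyi's way of expressing the usual modulus of smoothness [Br]. The use of $\int h^{-d}$ to count elements is familiar from mesh generation [Ru].

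For $\theta\in[0,1)^d$, let $\mathcal D^\theta$ be the dyadic cubes of side $\ell(I)\le1$, translated by $\theta$. A *tree* is a finite set $\mathcal T\subset\mathcal D^\theta$ that contains the parent of each of its cubes of side less than $1$. The maximal cubes outside $\mathcal T$ form a partition $\mathcal P(\mathcal T)$. The error of adaptive approximation on this grid is
$$
e^\theta_n(f):=\inf_{\#\mathcal T<n}\Big(\sum_{I\in\mathcal P(\mathcal T)}E(I)\Big)^{1/p}.
$$

**Theorem 2.1** *Let $\theta_j:=\frac{j}{2d+1}(1,\dots,1)$. For $f\in W^k_p(\Omega)$,*
$$
\rho_n(f)\ \sim\ \omega_n(f)\ \sim\ \sup_\theta e_n^\theta(f)\ \sim\ \max_{0\le j\le d}e_n^{\theta_j}(f).
$$

We turn to finite elements. Let $d\ge2$ and let $\Omega$ be a Lipschitz polyhedron. A conforming triangulation $\Delta$ of $\Omega$ is *$\gamma$-regular* if each simplex has diameter at most $\gamma$ times its inradius. Let $V(\Delta)$ be the space of functions that belong to $\Pi_r$ on each simplex and are continuous if $k=1$.

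A family $\mathcal F$ of $\gamma$-regular triangulations is *rich* if for every size function $h$ there is $\Delta\in\mathcal F$ with
$$
\#\Delta\le C_{\mathcal F}N(h),\qquad \operatorname{diam}K\le\min_Kh\quad(K\in\Delta). \tag{2.2}
$$
No nestedness is assumed. A *bisection family* consists of all conforming newest vertex bisection refinements of an initial triangulation that satisfies the matching condition of [St]. Bisection families are rich (Lemma 5.1). Hence so is the family of all $\gamma$-regular triangulations, for large $\gamma$.

We consider two settings.

* **(F)** $d\ge2$, $\Omega$ is a Lipschitz polyhedron and $\mathcal F$ is rich. Here $\sigma_n(f)$ is the infimum of $\|D^k(f-S)\|_{L_p(\Omega)}$ over $S=0$ and all $S\in V(\Delta)$ with $\Delta\in\mathcal F$, $\#\Delta\le n$.
* **(D)** $d\ge1$, $\Omega=(0,1)^d$, $k=0$ and $\sigma_n(f):=e^0_n(f)$.

In either case, the approximation class $\mathcal A^\alpha_q$ is defined by the finiteness of $\|f\|_{W^k_p}+\|\sigma(f)\|_{\alpha,q}$. Put
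$$
\alpha^*:=\frac1{p(d-1)},
$$
with $\alpha^*=\infty$ if $d=1$. The next theorem is our main result.

**Theorem 2.2** *In the settings (F) and (D), $Y^\alpha_q\subset\mathcal A^\alpha_q$ for all $\alpha>0$ and $0<q\le\infty$. If $\alpha<\alpha^*$, then*
$$
\mathcal A^\alpha_q=Y^\alpha_q
$$
*with equivalent quasi-norms.*

Thus for $\alpha<\alpha^*$ the finite element class does not depend on the initial mesh or on the choice of rich family. For linear elements in $H^1$ in the plane, this covers all $\alpha<1/2$. The range cannot be enlarged.

**Theorem 2.3** *Let $d\ge2$, $\alpha\ge\alpha^*$ and $0<q\le\infty$. Then $\mathcal A^\alpha_q\ne Y^\alpha_q$ in the setting (D), and in the setting (F) whenever $\mathcal F$ contains a bisection family.*

By Theorem 2.1, it follows that for $\alpha\ge\alpha^*$ the dyadic class depends on the position of the grid. The obstruction comes from jumps along mesh faces, and elliptic equations exclude such jumps.

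**Theorem 2.4** *In the setting (F), let $p\ge1$. Let $L$ be a linear differential operator of order $m>k$ with coefficients in $C^\infty(\overline\Omega)$, elliptic on $\overline\Omega$. Suppose that $u\in W^k_p(\Omega)$ and $Lu\in W^s_p(\Omega)$ for an integer $s\ge0$. With $\beta:=(s+m-k)/d$,*
$$
\rho_{Cn}(u)\le C\sigma_n(u)+Cn^{-\beta}\big(\|u\|_{L_p}+\|Lu\|_{W^s_p}\big),\qquad n\ge1. \tag{2.3}
$$
*Hence $u\in\mathcal A^\alpha_q$ if and only if $u\in Y^\alpha_q$, provided that $\alpha<\beta$, or $\alpha=\beta$ and $q=\infty$. If $L$ has constant coefficients and $Lu=0$, then $\sigma_n(u)\sim\rho_n(u)$.*

No boundary condition is imposed. For Poisson's equation with data in $L_2$ and linear elements in $H^1$, the theorem includes the rate $n^{-1/d}$.

Finally, take a compactly supported orthonormal tensor product wavelet basis of $L_2(\mathbb R^d)$ with scaling function in $C^r$. As in [BDKY], index the wavelets by $\mathcal D^0$ and attach the scaling functions to the unit cubes. Let $t_n(f)$ be the error in $W^k_p(\mathbb R^d)$ of best approximation by wavelet sums over trees with at most $n$ cubes.

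**Theorem 2.5** *Let $1<p<\infty$, $0<\alpha<(r-k)/d$ and $0<q\le\infty$. For all $f\in W^k_p(\mathbb R^d)$ supported in a fixed compact set $\Omega_0\subset\Omega$,*
$$
\|f\|_{W^k_p}+\|t(f)\|_{\alpha,q}\asymp\|f\|_{Y^\alpha_q}.
$$

For such functions, wavelet trees and finite elements therefore give the same rates in the range $\alpha<\min\{\alpha^*,(r-k)/d\}$.

## 3 Notation and properties of size functions

Constants may depend on the fixed data, such as $\Omega,p,r,\mathcal F,L,s,\Omega_0$ and the wavelets. They never depend on $f$, $n$ or $h$. For a ball or cube $B$, we denote its concentric dilate by $\kappa B$.

The minimum of two size functions is a size function, and $N(\min(h,h'))\le N(h)+N(h')$. The modulus $\omega(f,h)$ increases with $h$ and is at most $\|D^kf\|_{L_p}$.

**Lemma 3.1** *For a size function $h$, there are at most $CN(h)$ balls $B_i=B(x_i,h_i)$, $h_i:=h(x_i)$, with the following properties. The balls $\frac14B_i$ cover $\overline\Omega$, the balls $\frac1{16}B_i$ are disjoint, each $B_i$ meets at most $C$ others, and*
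$$
\sum_iE(B_i)\le C\omega(f,h)^p. \tag{3.1}
$$
*Any set $A$ that contains a point $x\in\overline\Omega$ and lies within distance $h(x)/2$ of it is contained in some $B_i$. If sets $A_j$ of this kind cover each point of $\Omega$ at most $M$ times, then*
$$
\sum_jE(A_j)\le CM\omega(f,h)^p. \tag{3.2}
$$

**Proof:** If $B(x,h(x))$ meets $B(y,h(y))$, the Lipschitz condition gives $h(y)\le3h(x)$. Take a maximal disjoint family of balls $B(x_i,h_i/16)$. Every $x\in\overline\Omega$ then satisfies $|x-x_i|<(h(x)+h_i)/16\le h_i/4$ for some $i$.

Since $\Omega$ is Lipschitz, $|\Omega\cap B(x,t)|\ge ct^d$ for $x\in\overline\Omega$ and $t\le1$. Each small ball therefore contributes at least $c$ to $N(h)$. A volume comparison bounds the number of neighbors of $B_i$. The $B_i$ thus split into boundedly many disjoint families, which gives (3.1).

If $x\in\frac14B_i$, then $h(x)\le9h_i/8$, and so $A\subset B_i$. For (3.2), use a best polynomial for $B_i$ on all the $A_j$ assigned to $B_i$. □

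We call $(B_i)$ the *cover* of $h$, and denote by $P_i$ a polynomial that attains $E(B_i)$. The next two lemmas pass from trees to size functions and back.

**Lemma 3.2** *For a tree $\mathcal T$, the function*
$$
h_{\mathcal T}(x):=\min\Big\{1,\ \min_{I\in\mathcal T}\big(\ell(I)+\operatorname{dist}(x,I)\big)\Big\}
$$
*has Lipschitz constant at most $1$, and $\int_\Omega h_{\mathcal T}^{-d}\le C(1+\#\mathcal T)$.*

**Proof:** The first claim is clear. Suppose that $h_{\mathcal T}(x)=t<1$ and the minimum is attained at $I$. The cube $K\supset I$ with $t/2<\ell(K)\le t$ belongs to $\mathcal T$, and $x\in5K$. Hence $h_{\mathcal T}^{-d}\le1+\sum_{K\in\mathcal T}\ell(K)^{-d}\chi_{5K}$. □

**Lemma 3.3** *Fix $\kappa\ge1$. Let $h$ be a size function and let $Z\subset\Omega$. Let $\mathcal T$ consist of the cubes $I\in\mathcal D^\theta$ for which some $x_I\in Z\cap\kappa I$ has $h(x_I)<2\operatorname{diam}(\kappa I)$. Then $\mathcal T$ is a tree, $\#\mathcal T\le CN(h)$, and*
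$$
\sum_{J\in\mathcal P(\mathcal T),\ \kappa J\cap Z\neq\emptyset}E(\kappa J)\le C\omega(f,h)^p .
$$
*No unit cube occurs in this sum.*

**Proof:** The defining condition passes to parents. For $I\in\mathcal T$, we have $h\le C\ell(I)$ on $\Omega\cap B(x_I,\ell(I))$. On each level these balls have bounded overlap. Summing a geometric series gives
$$
\sum_{I\in\mathcal T}\ell(I)^{-d}\chi_{B(x_I,\ell(I))}\le Ch^{-d}\quad\text{on }\Omega,
$$
and integration bounds $\#\mathcal T$.

Let $J$ occur in the sum, and let $x\in Z\cap\kappa J$. Then $\operatorname{diam}(\kappa J)\le h(x)/2$, so $J$ is not a unit cube. Its parent lies in $\mathcal T$, which gives $h(x)\le C\ell(J)$. Thus $h\asymp\ell(J)$ on $\Omega\cap\kappa J$. The sets $\kappa J$ therefore have bounded overlap in $\Omega$, and (3.2) applies. □

Our inverse theorems for general functions rest on the following observation.

**Lemma 3.4** *Let $(a_n)$ be nonnegative and nonincreasing. Suppose that, for an integer $A\ge2$ and a number $\eta\le\frac12A^{-\alpha p}$,*
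$$
\omega_{An}(f)^p\le C_0a_n^p+\eta\,\omega_n(f)^p,\qquad n\ge1.
$$
*Then $\|\omega(f)\|_{\alpha,q}\le C(\|D^kf\|_{L_p}+\|a\|_{\alpha,q})$ for $0<q\le\infty$.*

**Proof:** The numbers $v_j:=A^{j\alpha p}\omega_{A^j}(f)^p$ satisfy
$$
v_{j+1}\le CA^{j\alpha p}a_{A^j}^p+v_j/2,\qquad v_0\le\|D^kf\|_{L_p}^p.
$$
Convolution with $(2^{-j})_{j\ge0}$ is bounded on $\ell_{q/p}$. The claim follows by monotonicity of the two sequences. □

## 4 Properties of harmonic sums

Fix $f$ and a grid $\mathcal D^\theta$. For $\lambda>0$, let
$$
\mathcal T^\theta_\lambda:=\Big\{I\in\mathcal D^\theta:\ \sum_{K\in\mathcal D^\theta,\ K\supset I}\frac1{E(K)}<\frac1\lambda\Big\}.
$$
The following lemma restates the analysis in [Bi]. We include its short proof.

**Lemma 4.1** *The set $\mathcal T_\lambda:=\mathcal T^\theta_\lambda$ is a tree. For every tree $\mathcal T\subset\mathcal D^\theta$,*
$$
\#\mathcal T_\lambda\le\#\mathcal T+\frac1\lambda\sum_{J\in\mathcal P(\mathcal T)}E(J). \tag{4.1}
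$$
*Moreover,*
$$
\sum_{J\in\mathcal P(\mathcal T_\lambda)}E(J)\le C\lambda(1+\#\mathcal T_\lambda). \tag{4.2}
$$

**Proof:** For $R>0$, let $n(J,R)$ count the cubes $I\subset J$, down to some fixed level, with $\sum_{I\subset K\subset J}1/E(K)<R$. We claim that $n(J,R)\le RE(J)$. If $RE(J)\le1$, there are no such cubes. Otherwise, induction from the finest level and superadditivity give
$$
n(J,R)=1+\sum_{J'\text{ child of }J}n\big(J',R-1/E(J)\big)\le1+\big(R-1/E(J)\big)E(J)=RE(J).
$$
The fixed level is arbitrary. Taking $R=1/\lambda$ and summing over $J\in\mathcal P(\mathcal T)$ proves (4.1). In particular, $\mathcal T_\lambda$ is finite. It is clearly closed under taking parents.

If $J\in\mathcal P(\mathcal T_\lambda)$ and $E(J)>0$, then
$$
E(J)\le\lambda\sum_{K\supset J}\frac{E(J)}{E(K)}.
$$
Sum over $J$. By superadditivity, each cube $K$ contributes at most $\lambda$. Such a $K$ is either in $\mathcal T_\lambda$, or a child of a cube in $\mathcal T_\lambda$, or a unit cube that meets $\Omega$. This proves (4.2). □

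We now compare these trees with the distribution function $\nu(\lambda):=\mu\{(Hf)^p>\lambda\}$. On a single grid, a cube containing $x$ can miss most of the oscillation near $x$, which makes the harmonic sum too large. We avoid this by averaging over translations, a device used for BMO by Garnett and Jones [GJ].

**Lemma 4.2** *For every $\lambda>0$,*
$$
\sup_\theta\#\mathcal T^\theta_\lambda\le C(1+\nu(\lambda)),\qquad \nu(\lambda)\le C+C\int_{[0,1)^d}\#\mathcal T^\theta_{\lambda/(8d)}\,d\theta. \tag{4.3}
$$

**Proof:** Put $b:=\sqrt d+1$. Let $I\in\mathcal T^\theta_\lambda$ and choose $x_I\in I\cap\Omega$. If $x\in\Omega\cap B(x_I,\ell(I))$ and $K\supset I$, then $E(B(x,s))\ge E(K)$ for $s\ge b\ell(K)$. Hence
$$
Hf(x,t)^{-p}\le\sum_{K\supset I}\frac{\log2}{E(K)}<\frac1\lambda,\qquad b\ell(I)\le t\le1.
$$
When $2b\ell(I)\le1$, the sets
$$
\big(\Omega\cap B(x_I,\ell(I))\big)\times[b\ell(I),2b\ell(I)]
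$$
have $\mu$-measure at least $c$ and bounded overlap. Only boundedly many larger cubes meet $\Omega$. This proves the first inequality.

For the second, fix $(x,t)$ with $Hf(x,t)^p>\lambda$ and $t\le1/(4d)$. Choose $j\ge0$ with $4dt\le2^{-j}<8dt$. Let $\theta$ be uniformly distributed. Let $I_i\in\mathcal D^\theta$ be the cube of side $2^{-i}$ containing $x$, and put $\delta_i:=\operatorname{dist}(x,\partial I_i)$.

The variable $\delta_i$ takes values in $[0,2^{-i-1}]$ and has density at most $2d\,2^i$. So the event $G:=\{\delta_j\ge t\}$ has probability at least $1/2$. On $G$, we have $\delta_i\ge t$ for all $i\le j$. Since $B(x,\delta_i)\subset I_i$,
$$
\mathbb E\Big[\chi_G\sum_{i=0}^j\frac1{E(I_i)}\Big]\le\sum_{i=0}^j2d\,2^i\int_t^{2^{-i-1}}\frac{ds}{E(B(x,s))}\le2d\int_t^2\frac{ds}{sE(B(x,s))}<\frac{2d}\lambda .
$$
By Markov's inequality, $I_j\in\mathcal T^\theta_{\lambda/(8d)}$ with probability at least $1/4$.

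For fixed $\theta$, the pairs $(x,t)$ that lead to a given cube $I_j$ have $\mu$-measure at most $C$. The pairs with $t>1/(4d)$ also have measure at most $C$. Fubini's theorem completes the proof. □

**Proof of Theorem 2.1:** Write $\bar e_n:=\sup_\theta e^\theta_n(f)$.

If $\lambda>(Hf)^*(n)^p$, then $\nu(\lambda)\le n$. By (4.3) and (4.2), every $\mathcal T^\theta_\lambda$ has at most $Cn$ cubes and gives an error at most $C(\lambda n)^{1/p}$. Thus $\bar e\preceq\rho$.

If $\lambda>\bar e_n^{\,p}/n$, then (4.1) gives $\#\mathcal T^\theta_{\lambda/(8d)}\le Cn$ for all $\theta$. By (4.3), $\nu(\lambda)\le Cn$. Thus $\rho\preceq\bar e$.

Lemma 3.3 with $\kappa=1$ and $Z=\Omega$ gives $\bar e\preceq\omega$.

It remains to show that $\omega\preceq\max_je^{\theta_j}$. We use a known property of shifted grids; see [Mei]. Since $2d+1$ is odd, parallel grid hyperplanes for side length $\ell$ that belong to different $\theta_j$ are at least $\ell/(2d+1)$ apart. In each coordinate, a ball of diameter at most $\ell/(2d+1)$ is therefore cut by at most one of the $d+1$ grids. So it lies in a cube of side $\ell$ from one of them.

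Given trees $\mathcal T_j\subset\mathcal D^{\theta_j}$ with $\#\mathcal T_j<n$, put
$$
h:=\frac{1}{4(2d+1)}\min_jh_{\mathcal T_j}.
$$
Lemma 3.2 gives $N(h)\le Cn$. A ball $B(y,t)$ with $t\le h(y)$ lies in some $I\in\mathcal D^{\theta_j}$ with $\ell(I)<4(2d+1)t\le h_{\mathcal T_j}(y)$. This forces $I\notin\mathcal T_j$, so the ball lies in a cube of $\mathcal P(\mathcal T_j)$. By superadditivity,
$$
\omega(f,h)^p\le\sum_{j=0}^d\ \sum_{J\in\mathcal P(\mathcal T_j)}E(J).\qquad\square
$$

## 5 Proof of Theorem 2.2

We first record three standard properties of a $\gamma$-regular triangulation $\Delta$ of a Lipschitz polyhedron, $d\ge2$. Their constants depend only on $\gamma$ and $\Omega$.

**Property 1:** *At most $C$ simplices contain a given point $z$. Any two of them are joined by a chain of simplices containing $z$ in which consecutive members share a facet. They all have comparable diameters.*

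The first claim follows from the lower bound on solid angles. The point $z$ has arbitrarily small neighborhoods whose intersection with $\Omega$ is connected, and removing faces of codimension two does not disconnect them. This gives the chain. Simplices with a common facet share an edge, so their diameters are comparable.

**Property 2:** *The piecewise linear hat function of a vertex of $K$ has Lipschitz constant at most $C/\operatorname{diam}K$ on $\overline\Omega$.*

Its gradient obeys this bound by Property 1. In a Lipschitz domain, the path distance is comparable to the Euclidean distance.

**Property 3:** *There is a size function $g$ with $N(g)\le C\#\Delta$ and $g\le\operatorname{diam}K$ on each $K\in\Delta$.*

Assign to each vertex a small fixed multiple of the largest diameter of a simplex containing it, and interpolate linearly. Then $g\asymp\operatorname{diam}K$ on $K$, and the Lipschitz bound follows as in Property 2.

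**Lemma 5.1** *Every bisection family is rich.*

**Proof:** We use the following facts from [BDD], [St]. Bisection meshes are uniformly regular. Moreover, if marked simplices are repeatedly bisected and conformity is restored, the number of added simplices is at most a constant times the total number marked.

Mark $K$ whenever $\operatorname{diam}K>\min_Kh$. A simplex is marked at most once, and $h\le\frac32\operatorname{diam}K$ on it. Volumes double from child to parent. Hence
$$
\sum_{K\text{ marked}}|K|^{-1}\chi_K\le Ch^{-d}\quad\text{a.e.}
$$
So at most $CN(h)$ simplices are ever marked. The process stops at a mesh that satisfies (2.2). □

**The direct estimate.** We show that $\sigma\preceq\omega$. In the setting (D), this is part of Theorem 2.1.

In the setting (F), let $\widetilde K$ be the union of the simplices that meet $K$. These patches have bounded overlap. Given $h$, apply (2.2) to $ch$, with $c$ so small that $\operatorname{diam}\widetilde K\le\frac12\min_Kh$. There is $S\in V(\Delta)$ with
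$$
\int_K|D^k(f-S)|^p\le CE(\widetilde K),\qquad K\in\Delta. \tag{5.1}
$$
For $k=0$, take best approximations on the simplices. For $k=1$, take $S=Qf$, where $Q$ is the Scott–Zhang projection [SZ]. It is linear, reproduces $\Pi_r$, and satisfies $\|\nabla Qv\|_{L_p(K)}\le C\|\nabla v\|_{L_p(\widetilde K)}$. Applying this to $v=f-P$ gives (5.1).

By (3.2), $\|D^k(f-S)\|_{L_p}\le C\omega(f,h)$, while $\#\Delta\le CN(h)$. Hence $\sigma\preceq\omega$, and $Y^\alpha_q\subset\mathcal A^\alpha_q$.

**The inverse estimate.** The usual argument applies a Bernstein inequality to the difference of two approximants. For nonnested meshes this is delicate, since their overlay can have thin cells; see [LP]. We use instead one approximant to improve a given size function.

In the next lemma, the cells are the simplices of $\Delta$ in the setting (F) and the cubes of a dyadic partition of $\Omega$ in the setting (D).

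**Lemma 5.2** *Let $S\in W^k_p(\Omega)$ belong to $\Pi_r$ on each cell. Let $h$ be a size function with $h\le\operatorname{diam}K$ on each cell $K$. For $0<\varepsilon\le1$, there is a size function $h_\varepsilon$ such that*
$$
N(h_\varepsilon)\le C\varepsilon^{1-d}\log(2/\varepsilon)\,N(h), \tag{5.2}
$$
$$
\omega(f,h_\varepsilon)^p\le C\|D^k(f-S)\|^p_{L_p}+C\varepsilon\,\omega(f,h)^p. \tag{5.3}
$$
*The constants do not depend on $\varepsilon$.*

**Proof:** Let $\Gamma$ be the union of the boundaries of the cells, and put
$$
h_\varepsilon(x):=\tfrac18\min\{h(x),\ \varepsilon h(x)+\operatorname{dist}(x,\Gamma)\}.
$$
This is a size function. Let $(B_i)$ be the cover of $h$.

A cell that meets $\overline B_i$ has diameter at least $h_i/2$. Shrinking it toward a point of intersection shows that it contains a ball of radius $ch_i$ inside $2B_i$. So at most $C$ cells meet $\overline B_i$, and $\Gamma\cap\overline B_i$ lies in at most $C$ hyperplanes. Consequently,
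$$
|\{x\in\tfrac12B_i:\ \operatorname{dist}(x,\Gamma)\le\delta\}|\le C\delta h_i^{d-1},\qquad\delta>0. \tag{5.4}
$$
Using (5.4) with $\delta=2^j\varepsilon h_i$, we find
$$
\int_{\Omega\cap\frac14B_i}h_\varepsilon^{-d}\le C\sum_{j\ge0:\ 2^j\varepsilon\le1}(2^j\varepsilon)^{1-d}\le C\varepsilon^{1-d}\log(2/\varepsilon).
$$
There are at most $CN(h)$ balls, so (5.2) follows.

A cell that meets $\frac12B_i$ contains a ball of radius $ch_i$ inside $B_i$. Equivalence of quasi-norms on polynomials therefore gives, almost everywhere on $\Omega\cap\frac12B_i$,
$$
|D^k(S-P_i)|^p\le Ch_i^{-d}U_i,\qquad U_i:=E(B_i)+\int_{\Omega\cap B_i}|D^k(f-S)|^p. \tag{5.5}
$$

Now take disjoint balls $B=B(y,t)$ with $t\le h_\varepsilon(y)$. If $B$ misses $\Gamma$, it lies in one cell, and $E(B)\le\int_B|D^k(f-S)|^p$.

If $B$ meets $\Gamma$, then $\operatorname{dist}(y,\Gamma)<t$, and hence $t\le\varepsilon h(y)/7$. Assign $B$ to an index $i$ with $y\in\frac14B_i$. Then $B$ lies in the set (5.4) with $\delta=\varepsilon h_i$. By (5.5),
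$$
E(B)\le C\int_{\Omega\cap B}|D^k(f-S)|^p+C|B|h_i^{-d}U_i.
$$
The balls assigned to $i$ have total volume at most $C\varepsilon h_i^d$. Therefore
$$
\sum_BE(B)\le C\|D^k(f-S)\|_{L_p}^p+C\varepsilon\sum_iU_i .
$$
Now (3.1) and the bounded overlap of the $B_i$ give (5.3). □

Let $S$ be an approximant allowed in the definition of $\sigma_n(f)$. There is a size function $g$ with $N(g)\le Cn$ and $g\le\operatorname{diam}K$ on each cell. In the setting (F) this is Property 3, and in the setting (D) we take $g=h_{\mathcal T}/2$.

Given $h'$ with $N(h')\le n$, apply Lemma 5.2 to $h=\min(g,h')$. Taking infima over $S$ and $h'$ gives
$$
\omega_{An}(f)^p\le C\sigma_n(f)^p+C\varepsilon\,\omega_n(f)^p,\qquad A:=\lceil C\varepsilon^{1-d}\log(2/\varepsilon)\rceil.
$$
The competitor $S=0$ is covered by the trivial bound $\omega_{An}(f)\le\|D^kf\|_{L_p}$.

If $\alpha p(d-1)<1$, then $\varepsilon A^{\alpha p}\to0$ as $\varepsilon\to0$. We can therefore fix $\varepsilon$ so that Lemma 3.4 applies. Together with Theorem 2.1, this gives $\mathcal A^\alpha_q\subset Y^\alpha_q$ and the equivalence of quasi-norms. □

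## 6 Proof of Theorem 2.3

We first compute the effect of a jump. Let $F\subset\Omega$ be a compact piece of a hyperplane, with area $|F|>0$. Suppose that near $F$ the function $f$ is a polynomial on each side, and that $D^kf$ jumps by at least $a>0$ along $F$.

Let $x$ project orthogonally onto $F$ and lie within $t/2$ of it. For $t\le s\le s_0$ with $s_0$ small, $D^kf$ is close on $B(x,s)$ to a function with two values. Each value is taken on a fixed proportion of the ball. By scaling and compactness,
$$
E(B(x,s))\ge ca^ps^d,
$$
where $c$ depends only on $d,p,r$. For $s>s_0$ we use monotonicity. It follows that $Hf(x,t)^p\ge ca^pt^d$ for all sufficiently small $t$.

Integrating over $t\asymp(\lambda/a^p)^{1/d}$ gives
$$
\liminf_{\lambda\to0}\lambda^{(d-1)/d}\nu(\lambda)\ge c\,a^{p(d-1)/d}|F|. \tag{6.1}
$$
The contributions of finitely many disjoint pieces $F$ add up.

For $\alpha=\alpha^*$, we have $\tau/p=(d-1)/d$. So the left side of (6.1) is finite if $f\in Y^{\alpha^*}_\infty$. It is zero if $f\in Y^\alpha_q$ with $\alpha>\alpha^*$, or with $\alpha=\alpha^*$ and $q<\infty$.

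By a *basis function* we mean the characteristic function of a cell if $k=0$, and a hat function if $k=1$. A basis function supported inside $\Omega$ has a jump as above, and it belongs to every $\mathcal A^\alpha_q$. This proves the theorem except for $\alpha=\alpha^*$, $q=\infty$.

For the remaining case, choose balls $D_i\subset\Omega$ of radius $c2^{-i}$, $i\ge i_0$, with disjoint closures. Consider the uniform refinement whose cells have diameter $\asymp4^{-i}$. Uniform bisection refinements are conforming under the matching condition [St].

Let $f_i$ be a sum of $\asymp2^{id}$ basis functions of this mesh with disjoint closed supports in $D_i$. Scale them so that $|D^kf_i|\asymp a_i$ on their supports, where
$$
a_i^p:=2^{id(d-2)/(d-1)}.
$$
Then $\|D^kf_i\|_{L_p}^p\asymp a_i^p2^{-id}=2^{-id\alpha^*p}$. Put $f:=\sum_if_i$.

The size function $h:=c\min_{i\le j}(4^{-i}+\operatorname{dist}(\cdot,D_i))$ has $N(h)\le C2^{jd}$. If $c$ is small, the partition given by Lemma 5.1, or by Lemma 3.3 in the setting (D), reproduces $\sum_{i\le j}f_i$ exactly. Hence $f\in\mathcal A^{\alpha^*}_\infty$.

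On the other hand, $D^kf$ jumps by at least $ca_i$ across disjoint pieces of faces in $D_i$. Their total area is at least $c2^{id}4^{-i(d-1)}=c2^{-i(d-2)}$. Since $a_i^{p(d-1)/d}=2^{i(d-2)}$, each $i$ contributes at least a fixed positive amount to (6.1). The lower limit is infinite, so $f\notin Y^{\alpha^*}_\infty$. □

## 7 Proof of Theorem 2.4

For a solution of an elliptic equation, the pieces of a good approximant nearly agree across each facet. This is akin to the efficiency estimates of a posteriori error analysis [Vf]. Here we need to control the whole difference of the two polynomials. Put $M:=s+r$.

**Lemma 7.1** *Let $B\subset\Omega$ be a ball of radius $t$, split into halves $B_\pm$ by a hyperplane through its center. Let $S\in W^k_p(B)$ equal $P_\pm\in\Pi_r$ on $B_\pm$. Then*
$$
\|D^k(P_+-P_-)\|_{L_p(B)}\le C\|D^k(u-S)\|_{L_p(B)}+Ct^{s+m-k}\big(\|u\|_{L_p(B)}+\|Lu\|_{W^s_p(B)}\big).
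$$
*The last term can be omitted if $L$ has constant coefficients and $Lu=0$.*

**Proof:** If $k=1$, add a constant to $S$ so that $u-S$ has mean zero on $B$. Put $R:=P_+-P_-$ and $w:=u-P_-$, so that $u-S=w-R\chi_{B_+}$. We claim that
$$
\|D^kR\|_{L_p(B)}\le C\|D^k(w-R\chi_{B_+})\|_{L_p(B)}+Ct^{m-k}\inf_{Q\in\Pi_M}\|Lw-Q\|_{L_p(B)}. \tag{7.1}
$$

Suppose that this fails along a sequence. Rescale each ball to the unit ball, so that $t^mL$ becomes an operator $L_j$. After normalization, we have $\|D^kR_j\|_{L_p}=1$, while both terms on the right tend to zero.

Pass to a subsequence along which the centers, radii and hyperplanes converge. The coefficients of $L_j$ then converge, with all derivatives, to those of an elliptic operator $L_\infty$. If $k=1$, continuity of $S$ makes $R_j$ vanish at the center. In both cases we may thus assume that $R_j\to R\ne0$.

We have $w_j\to R\chi_{B_+}$ in $L_p$, using Poincaré's inequality if $k=1$. Hence $L_jw_j\to L_\infty(R\chi_{B_+})$ as distributions. The distance from $L_jw_j$ to $\Pi_M$ tends to zero, so the limit is a polynomial. By interior elliptic regularity, $R\chi_{B_+}$ is smooth. Then $R$ vanishes to infinite order on the hyperplane, so $R=0$. This contradiction proves (7.1).

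We estimate the last term of (7.1), where $Lw=Lu-LP_-$. By the Bramble–Hilbert lemma, $Lu$ is within $Ct^s\|Lu\|_{W^s_p(B)}$ of $\Pi_M$. By Taylor's formula and inverse estimates for polynomials, $LP_-$ is within $Ct^{M-r}\|P_-\|_{L_p(B)}$ of $\Pi_M$. Finally,
$$
\|P_-\|_{L_p(B)}\le C\|S\|_{L_p(B_-)}\le C\|u\|_{L_p(B)}+C\|D^k(u-S)\|_{L_p(B)}.
$$
Since $M-r=s$ and $t\le1$, the stated bound follows. If $L$ has constant coefficients and $Lu=0$, then $Lw\in\Pi_M$, and the last term of (7.1) vanishes. □

Let $S\in V(\Delta)$ with $\#\Delta\le n$, and let $S_K$ be its polynomial piece on $K$. With $g$ from Property 3, put
$$
h:=c_1\min(g,n^{-1/d}),
$$
where $c_1>0$ is a small constant. Then $N(h)\le Cn$. Let $(B_i)$ be the cover of $h$. The constants $C_1,C_2$ below do not depend on $c_1$.

Fix $i$, a simplex $K\ni x_i$, and a simplex $K'$ that meets $B_i$. The hat functions of those vertices of $K$ that are not in $K'$ vanish on $K'$. By Property 2, the corresponding barycentric coordinates of $x_i$ add up to at most $C_1h_i/\operatorname{diam}K$. This is less than $1$ if $c_1$ is small. Deleting these coordinates and renormalizing gives a point $z\in K\cap K'$ with $|z-x_i|\le C_1h_i$.

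Join $K$ to $K'$ by a chain of simplices containing $z$, as in Property 1. The union of two consecutive simplices contains a ball of radius $\asymp\operatorname{diam}K$ centered on their common facet. Shrink this ball toward $z$ by the factor $h_i/\operatorname{diam}K$. The new ball has radius $\asymp h_i$ and lies in $C_2B_i$. It is still bisected by the facet, with one half in each simplex.

Apply Lemma 7.1 to these balls. The norms of a polynomial on such a ball and on $B_i$ are comparable. Summing along the chain, and then over the boundedly many $K'$, we get
$$
E(u,B_i)\le\int_{\Omega\cap B_i}|D^k(u-S_K)|^p\le C\int_{\Omega\cap C_2B_i}G,
$$
where
$$
G:=|D^k(u-S)|^p+n^{-\beta p}\Big(|u|^p+\sum_{|j|\le s}|\partial^jLu|^p\Big).
$$

The Lipschitz constant of $h$ is at most $c_1/2$. If $c_1C_2\le1$, then $h\asymp h_i$ on $\Omega\cap C_2B_i$, so these sets have bounded overlap. Every ball allowed in $\omega(u,h/2)$ lies in some $B_i$. Therefore
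$$
\omega(u,h/2)^p\le\sum_iE(u,B_i)\le C\int_\Omega G.
$$
The competitor $S=0$ is again trivial, and Theorem 2.1 gives (2.3).

If $L$ has constant coefficients and $Lu=0$, only the first term of $G$ is needed, and $\rho\preceq\sigma$. The reverse estimate $\sigma\preceq\rho$ holds for all functions by §5. □

## 8 Proof of Theorem 2.5

We use the following standard facts [Me, Chapters 2, 3 and 6]. The wavelets are orthogonal to $\Pi_r$. The space $V_j$ of locally finite sums of scaling functions of level $j$ contains $\Pi_r$. If $a_I(f)$ is the Euclidean norm of the $L_2$-normalized coefficients attached to $I$, then
$$
\|f\|_{W^k_p(\mathbb R^d)}\asymp\Big\|\Big(\sum_{I\in\mathcal D^0}\ell(I)^{-2k-d}a_I(f)^2\chi_I\Big)^{1/2}\Big\|_{L_p},\qquad1<p<\infty. \tag{8.1}
$$
Choose $\kappa\ge2$ so that the functions attached to $I$ are supported in $\frac\kappa2I$. Put $\delta:=\frac12\operatorname{dist}(\Omega_0,\partial\Omega)$. Replacing a size function by $\min(h,\delta)$ increases $N(h)$ by at most a constant factor.

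**The direct estimate.** Let $h\le\delta$, and take the tree $\mathcal T$ of Lemma 3.3 with $Z=\Omega_0$. Let $S$ be the part of the expansion of $f$ indexed by $\mathcal T$. By (8.1),
$$
\|f-S\|^p_{W^k_p}\le C\sum_{J\in\mathcal P(\mathcal T)}\int_J\Big(\sum_{I\subset J}\ell(I)^{-2k-d}a_I(f)^2\chi_I\Big)^{p/2}.
$$
The term for $J$ vanishes if $\kappa J$ misses $\Omega_0$. Otherwise $\ell(J)<1$ and $\kappa J\subset\Omega$.

Let $P$ attain $E(\kappa J)$. If $k=1$, choose its constant term so that $f-P$ has mean zero on $\kappa J$. Let $\zeta$ be a cutoff that equals $1$ on $\frac\kappa2J$, is supported in $\kappa J$, and has $|\nabla\zeta|\le C/\ell(J)$.

For $I\subset J$, the functions $f$ and $\zeta(f-P)$ have the same coefficients. By (8.1) and Poincaré's inequality, the term for $J$ is at most
$$
C\|\zeta(f-P)\|^p_{W^k_p}\le CE(\kappa J).
$$
Lemma 3.3 now gives $t\preceq\omega$.

**The inverse estimate.** Let $S$ be a wavelet sum over a tree $\mathcal T$ with $\#\mathcal T\le n$, and let $N(h')\le n$. Put $h:=\min(h',h_{\mathcal T}/2,\delta)$, so that $N(h)\le Cn$. Let $(B_i)$ be the cover of $h$. Each $B_i$ either lies in $\Omega$ or misses the support of $f$. Only the first kind matters below.

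If a function attached to $I\in\mathcal T$ does not vanish on $B_i$, then
$$
2h_i\le\ell(I)+\operatorname{dist}(x_i,I)\le C\ell(I)+h_i.
$$
Thus $\ell(I)\ge ch_i$. It follows that $S-P_i$ agrees on $B_i$ with some $v\in V_j$, where $2^{-j}\asymp h_i$. We take $j$ large enough that $3Q\subset B_i$ for every cube $Q$ of level $j$ that meets $\frac14B_i$.

Up to scaling and translation, the restrictions of $V_j$ to $3Q$ form a fixed finite dimensional space of $C^r$ functions. On this space, $D^kv=0$ implies that all derivatives of order $r$ vanish. Hence
$$
h_i^{(r-k)p}\max_{|l|=r}\|\partial^lv\|^p_{L_\infty(3Q)}\le Ch_i^{-d}\int_{3Q}|D^kv|^p\le Ch_i^{-d}U_i,
$$
with $U_i$ as in (5.5).

Let $\varepsilon$ be small, and take disjoint balls $B=B(y,t)$ with $t\le\varepsilon h(y)$. If $y\in\frac14B_i\cap Q$, then $B\subset3Q$. Taylor's formula for $v$ gives
$$
E(B)\le C\int_B|D^k(f-S)|^p+C\varepsilon^{(r-k)p}|B|h_i^{-d}U_i.
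$$
Summing and using (3.1), we obtain
$$
\omega(f,\varepsilon h)^p\le C\|f-S\|_{W^k_p}^p+C\varepsilon^{(r-k)p}\omega(f,h')^p.
$$
Since $N(\varepsilon h)\le C\varepsilon^{-d}n$,
$$
\omega_{An}(f)^p\le Ct_n(f)^p+C\varepsilon^{(r-k)p}\omega_n(f)^p,\qquad A:=\lceil C\varepsilon^{-d}\rceil.
$$
If $\alpha d<r-k$, Lemma 3.4 applies for a sufficiently small fixed $\varepsilon$. Theorem 2.1 completes the proof. □

## References

[BDKY] R. G. Baraniuk, R. A. DeVore, G. Kyriazis, and X. M. Yu, Near best tree approximation, *Adv. Comput. Math.* **16** (2002), 357–373.

[Bi] P. Binev, Tree approximation for $hp$-adaptivity, *SIAM J. Numer. Anal.* **56** (2018), 3346–3357.

[BDD] P. Binev, W. Dahmen, and R. DeVore, Adaptive finite element methods with convergence rates, *Numer. Math.* **97** (2004), 219–268.

[BDDP] P. Binev, W. Dahmen, R. DeVore, and P. Petrushev, Approximation classes for adaptive methods, *Serdica Math. J.* **28** (2002), 391–416.

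[BD] P. Binev and R. DeVore, Fast computation in adaptive tree approximation, *Numer. Math.* **97** (2004), 193–217.

[BFV] P. Binev, F. Fierro, and A. Veeser, Near-best adaptive approximation on conforming meshes, arXiv:1912.13437.

[BS] M. S. Birman and M. Z. Solomyak, Piecewise polynomial approximation of functions of the classes $W_p^\alpha$, *Mat. Sb.* **73** (1967), 331–355.

[Br] Yu. A. Brudnyi, Spaces defined by means of local approximations, *Trudy Moskov. Mat. Obshch.* **24** (1971), 69–132.

[Co] A. Cohen, Adaptive methods for PDE's: wavelets or mesh refinement?, arXiv:math/0212414.

[CDDD] A. Cohen, W. Dahmen, I. Daubechies, and R. DeVore, Tree approximation and optimal encoding, *Appl. Comput. Harmon. Anal.* **11** (2001), 192–226.

[DY] R. DeVore and X. M. Yu, Degree of adaptive approximation, *Math. Comp.* **55** (1990), 625–635.

[Ga] T. Gantumur, Convergence rates of adaptive methods, Besov spaces, and multilevel approximation, *Found. Comput. Math.* **17** (2017), 917–956.

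[GJ] J. B. Garnett and P. W. Jones, BMO from dyadic BMO, *Pacific J. Math.* **99** (1982), 351–371.

[GM] F. D. Gaspoz and P. Morin, Approximation classes for adaptive higher order finite element approximation, *Math. Comp.* **83** (2014), 2127–2160.

[LP] M. Lind and P. Petrushev, Nonlinear nonnested spline approximation, *Constr. Approx.* **45** (2017), 143–191.

[Mei] T. Mei, BMO is the intersection of two translates of dyadic BMO, *C. R. Math. Acad. Sci. Paris* **336** (2003), 1003–1006.

[Me] Y. Meyer, *Wavelets and Operators*, Cambridge University Press, 1992.

[MSS] P. Morin, C. Schneider, and N. Schneider, Approximation classes for adaptive anisotropic space-time finite element methods. An almost characterization, arXiv:2602.14921.

[Ru] J. Ruppert, A Delaunay refinement algorithm for quality 2-dimensional mesh generation, *J. Algorithms* **18** (1995), 548–585.

[SZ] L. R. Scott and S. Zhang, Finite element interpolation of nonsmooth functions satisfying boundary conditions, *Math. Comp.* **54** (1990), 483–493.

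[St] R. Stevenson, The completion of locally refined simplicial partitions created by bisection, *Math. Comp.* **77** (2008), 227–241.

[Ve] A. Veeser, Approximating gradients with continuous piecewise polynomial functions, *Found. Comput. Math.* **16** (2016), 723–750.

[Vf] R. Verfürth, *A Posteriori Error Estimation Techniques for Finite Element Methods*, Oxford University Press, 2013.
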